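\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\GWTR}{\mathrm{GWT}_{\mathbb{R}}}
\newcommand{\edr}{\mathrm{e}}
\newcommand{\Pb}{\mathbb{P}}

\title{Bayesian neural network unit tails:\\ a short proof of the generalized Weibull-tail property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Bayesian neural network of finite width, the prior of a hidden unit has heavier tails the deeper the unit lies. Vladimirova, Arbel and Girard made this precise for ReLU networks: independent symmetric generalized Weibull-tail weights give generalized Weibull-tail units, and the inverse tail parameters add up over the layers. Their proof goes through closure theorems for products and for dependent sums. We replace these by one deterministic observation. For suitable thresholds, a unit exceeds a given level if all weights exceed their thresholds, and only if some weight does. Its tail therefore lies between the product and the sum of the tails of the weights, and the theorem follows in a few lines. The proof uses nothing about slow variation beyond the definition, and it shows that the weights need not be symmetric.
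\end{abstract}

\section{Introduction}

A prior on the weights of a neural network induces a prior on each of its units. For suitably scaled Gaussian weights, the induced prior becomes Gaussian as the widths grow \citep{neal1996,lee2018,matthews2018}. At finite width, its tails are governed by the depth.

For Gaussian weights, \citet{vladimirova2019} estimated moments and found that units of layer $\ell$ are sub-Weibull with optimal parameter $\ell/2$. Under the same prior, \citet{zavatone2021} and \citet{noci2021} computed the distribution of the units of linear and ReLU networks in terms of Meijer G-functions.

\citet{vladimirova2021gwt} went beyond Gaussian weights. They introduced the class $\GWTR(\beta)$ of \textit{generalized Weibull-tail} random variables, whose tails are $\edr^{-t^\beta}$ up to slowly-varying factors in the exponent. Their main theorem states that, in a ReLU network with independent symmetric $\GWTR(\beta_w^{(k)})$ weights in layer $k$, the pre-activations of layer $\ell$ are $\GWTR(\beta^{(\ell)})$, where
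\begin{equation}
\label{eq:beta}
\frac{1}{\beta^{(\ell)}}=\frac{1}{\beta_w^{(1)}}+\dots+\frac{1}{\beta_w^{(\ell)}}.
\end{equation}
Their proof, to our knowledge the only one in this generality, carries the tail property from each layer to the next. It must therefore handle products of random variables and sums of dependent ones. Our aim is to avoid both by comparing the unit directly with the weights.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We give a short, self-contained proof of this theorem (Section~\ref{sec:bnn}), based on a comparison with a network whose weights are constant in each layer. It needs no information on the distribution of intermediate units and no symmetry of the weights. Section~\ref{sec:comparison} sets it against earlier proofs.
\item With a few more lines, the same comparison covers correlated Gaussian weights and other activation functions (Section~\ref{sec:further}).
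\end{itemize}

\section{Generalized Weibull-tail distributions}
\label{sec:gwt}

A positive function $l$ is \textit{slowly-varying} if $l(\lambda t)/l(t)\to1$ as $t\to\infty$ for every $\lambda>0$ \citep{bingham1989}. The following class is that of \citet{vladimirova2021gwt}.

\begin{definition}[Generalized Weibull-tail on $\mathbb{R}$]
\label{def:gwt}
Let $\beta>0$. A random variable $X$ is $\GWTR(\beta)$ if, for each of its two tails $T(t)=\Pb(X>t)$ and $T(t)=\Pb(X\le -t)$, there are slowly-varying functions $l$ and $m$ such that
\begin{equation}
\label{eq:gwt}
\edr^{-t^\beta l(t)}\le T(t)\le \edr^{-t^\beta m(t)}\qquad\text{for all sufficiently large }t.
\end{equation}
\end{definition}

For instance, Gaussian variables are $\GWTR(2)$ and Laplace variables are $\GWTR(1)$. We need only three standard and immediate consequences of the definitions. Like the other statements of the paper, they are proved in the appendices.

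\begin{lm}[Elementary properties]
\label{lem:sv}
\leavevmode
\begin{enumerate}
\item[(a)] If $l$ is slowly-varying and $a,b,\gamma>0$, then $t\mapsto a\,l(bt^\gamma)$ is slowly-varying.
\item[(b)] The sum and the minimum of finitely many slowly-varying functions are slowly-varying.
\item[(c)] $X$ is $\GWTR(\beta)$ if and only if $\Pb(X>t)$ and $\Pb(-X>t)$ both have bounds of the form~\eqref{eq:gwt}. In particular, $-X$ is $\GWTR(\beta)$ whenever $X$ is.
\end{enumerate}
\end{lm}

\section{Priors induced on hidden units}
\label{sec:bnn}

Consider a network with a deterministic input $\mathbf{x}\in\mathbb{R}^{H_0}$ and finite widths $H_1,H_2,\dots$. Starting from $h_i^{(0)}=x_i$, its pre-activations and post-activations are
\begin{equation}
\label{eq:network}
g_j^{(k)}=\sum_{i=1}^{H_{k-1}}w_{ij}^{(k)}h_i^{(k-1)},\qquad h_j^{(k)}=\phi\bigl(g_j^{(k)}\bigr),\qquad j=1,\dots,H_k.
\end{equation}
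Unless stated otherwise, $\phi(u)=\max\{u,0\}$ is the ReLU. We fix a depth $\ell$, keep only layers $1,\dots,\ell$, and write $N$ for the number of weights in these layers. We also set
\[
c=\|\mathbf{x}\|_1H_1\cdots H_{\ell-1},
\]
with $c=\|\mathbf{x}\|_1$ when $\ell=1$.

If the input is non-negative and every weight of layer $k$ equals a constant $t_k>0$, then every unit of layer $\ell$ equals $c\,t_1\cdots t_\ell$. The next lemma compares an arbitrary network with this constant one. It involves no probability.

\begin{lm}[Comparison with a constant network]
\label{lem:comparison}
Let $\mathbf{x}\ne0$ have non-negative entries and let $t_1,\dots,t_\ell>0$. Call a weight of layer $k$ \emph{large} if it is greater than $t_k$. Then, for every $j$,
\[
\text{all weights are large}\quad\Longrightarrow\quad g_j^{(\ell)}>c\,t_1\cdots t_\ell\quad\Longrightarrow\quad\text{some weight is large}.
\]
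\end{lm}

For independent weights, the probability of the event on the left is a product of $N$ weight tails. The probability of the event on the right is at most the sum of the same $N$ tails. We choose the thresholds so that all these tails have the same exponent. Definition~\ref{def:gwt} then does not distinguish the product from the sum, and we obtain the main result.

\begin{thm}[Tails of hidden units]
\label{thm:main}
Consider the ReLU network~\eqref{eq:network} with input $\mathbf{x}\neq0$. Suppose that the weights are mutually independent and that each weight of layer $k$ is $\GWTR(\beta_w^{(k)})$. Then each pre-activation $g_j^{(\ell)}$ is $\GWTR(\beta^{(\ell)})$, with $\beta^{(\ell)}$ given by Equation~\eqref{eq:beta}.
\end{thm}

This is Theorem~3.1 of \citet{vladimirova2021gwt} with the symmetry assumption removed. (We follow the numbering of their arXiv version.) The weights of a layer may have different distributions and may have atoms. Since $\Pb(h_j^{(\ell)}>t)=\Pb(g_j^{(\ell)}>t)$ for $t>0$, post-activations obey the same right-tail bounds.

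\begin{rem}
The non-zero input and the independence across layers are implicit in the original statement, and it is false without them. If $\mathbf{x}=0$, all units vanish. If all widths equal one, $x_1=1$ and $w_{11}^{(2)}=-w_{11}^{(1)}$, then $g_1^{(2)}\le0$.
\end{rem}

\section{Comparison of different proofs}
\label{sec:comparison}

\subsection{Constant network vs closure theorems}

The induction of \citet{vladimirova2021gwt} rests on three probabilistic results. Their Theorem~2.1 treats sums of generalized Weibull-tail variables under a positive dependence condition. Their Lemma~3.1 verifies this condition for the terms of Equation~\eqref{eq:network}, by conditioning on the previous layer and using the symmetry of the weights. Their Theorem~2.2 treats products, by way of Young's inequality, lemmas on absolute values and powers, and the theorem on sums. The dependence condition is revisited by \citet{vladimirova2021dep}.

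Our proof uses none of these three results. The dependence condition is there to keep the terms of a sum from cancelling. When all weights are large, all terms are non-negative and nothing can cancel. This event is very rare, but asking for it only adds up $N$ slowly-varying functions and leaves the tail parameter unchanged. Likewise, the only products estimated are those of the deterministic thresholds, so no theorem on products of random variables is needed.

Some ingredients do come from their paper. Our thresholds are the $\ell$-factor form of the splitting in the lower bound of their Theorem~2.2. A union bound also gives the upper bound of their Theorem~2.1, and facts of the kind of Lemma~\ref{lem:sv}(a,b) appear in their Appendix~A. What we add is Lemma~\ref{lem:comparison}, which lets these devices be applied once, to the weights alone.

Their closure theorems apply to general random variables and have other uses \citep[see][]{wolinski2022}; we do not reprove them. Our lower bound also involves every weight, so its slowly-varying factor is crude for wide networks. Neither their theorem nor ours makes a claim about that factor.

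\subsection{Moments and exact densities}

The moment estimates of \citet{vladimirova2019} and the formulas of \citet{zavatone2021} and \citet{noci2021} concern Gaussian weights, for which Theorem~\ref{thm:main} gives $\beta^{(\ell)}=2/\ell$. The exact formulas say much more in that case, but they do not cover the other priors allowed by the theorem.

\section{Further applications}
\label{sec:further}

\citet{vladimirova2021gwt} mention, without proof, that their results extend to correlated weights and to other activation functions. The comparison argument gives a statement in each direction. Neither is used in the proof of Theorem~\ref{thm:main}.

\paragraph*{Correlated priors.}
Independence serves only to bound from below the probability that all weights are large. For Gaussian weights, such a bound can be read from the joint density.

\begin{prop}[Correlated Gaussian weights]
\label{prop:gauss}
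Consider the ReLU network~\eqref{eq:network} with $\mathbf{x}\ne0$. If the $N$ weights are jointly Gaussian, with any mean and any invertible covariance matrix, then $g_j^{(\ell)}$ is $\GWTR(2/\ell)$.
\end{prop}

\paragraph*{Other activation functions.}
Linear growth of $\phi$ is enough, at the price of different constants on the two sides of Lemma~\ref{lem:comparison}. The condition below is a variant of the extended envelope property of \citet{vladimirova2019}. It holds for the identity, PReLU, ELU and Softplus.

\begin{prop}[Activations of linear growth]
\label{prop:activation}
Theorem~\ref{thm:main} holds for any measurable $\phi$ for which there are $b,B>0$ with $\phi(u)\ge bu$ for all sufficiently large $u$ and $|\phi(u)|\le B\max\{1,|u|\}$ for all $u$.
\end{prop}

\section{Conclusion}

The tail of a hidden unit lies between the probability that all weights are large and the probability that at least one is. At finite width these two probabilities have the same tail parameter. This determines the tail parameter of the unit, without any study of the dependence between hidden units.

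\appendix

\section{Slowly-varying functions}
\label{app:sv}

\begin{proof}[Proof of Lemma~\ref{lem:sv}]
(a) The ratio of the values at $\lambda t$ and at $t$ is $l(\lambda^\gamma u)/l(u)$, where $u=bt^\gamma\to\infty$.

(b) Fix $\lambda>0$ and $\varepsilon\in(0,1)$. For large $t$, each of the functions satisfies $(1-\varepsilon)l(t)\le l(\lambda t)\le(1+\varepsilon)l(t)$. These inequalities pass to the sum and to the minimum.

(c) For $Y=-X$ and $t>0$,
\[
\Pb(Y\ge2t)\le\Pb(Y>t)\le\Pb(Y\ge t)\le\Pb(Y>t/2).
\]
By (a), rescaling $t$ in $t^\beta l(t)$ only changes the slowly-varying factor. So $\Pb(Y>t)$ has bounds of the form~\eqref{eq:gwt} if and only if $\Pb(Y\ge t)=\Pb(X\le-t)$ does.
\end{proof}

\section{Tails of hidden units}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:comparison}]
Put $a_1=\|\mathbf{x}\|_1t_1$ and $a_k=H_{k-1}t_ka_{k-1}$. These numbers are positive and $a_\ell=c\,t_1\cdots t_\ell$.

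Suppose that all weights are large. Then $g_j^{(1)}>a_1$ for all $j$, because $\mathbf{x}$ is non-negative and non-zero. If $g_i^{(k-1)}>a_{k-1}$ for all $i$, then each term $w_{ij}^{(k)}h_i^{(k-1)}$ is greater than $t_ka_{k-1}$, so $g_j^{(k)}>a_k$ for all $j$. By induction, $g_j^{(\ell)}>a_\ell$.

Suppose that no weight is large. Then $g_j^{(1)}\le a_1$ for all $j$. If $g_i^{(k-1)}\le a_{k-1}$ for all $i$, then $0\le h_i^{(k-1)}\le a_{k-1}$. Hence $w_{ij}^{(k)}h_i^{(k-1)}\le t_kh_i^{(k-1)}\le t_ka_{k-1}$, so $g_j^{(k)}\le a_k$ for all $j$. By induction, $g_j^{(\ell)}\le a_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $g=g_j^{(\ell)}$, $\beta=\beta^{(\ell)}$ and $\beta_k=\beta_w^{(k)}$.
\begin{enumerate}
\item[(i)] \textit{Signs.}
By Lemma~\ref{lem:sv}(c), the assumptions still hold after any fixed set of weights is negated. Negating $x_i$ together with the weights $w_{i1}^{(1)},\dots,w_{iH_1}^{(1)}$ changes no hidden unit, so we may assume that $\mathbf{x}$ is non-negative. Negating the weights of layer $\ell$ turns $g$ into $-g$, so it suffices to prove~\eqref{eq:gwt} for $\Pb(g>t)$.

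\item[(ii)] \textit{Comparison.}
For $t>0$, take $t_k=(t/c)^{\beta/\beta_k}$. Then $c\,t_1\cdots t_\ell=t$ by Equation~\eqref{eq:beta}. Number the weights from $1$ to $N$, and let $p_n(t)$ be the probability that the $n$-th one is large. Lemma~\ref{lem:comparison}, with independence on the left and the union bound on the right, gives
\begin{equation}
\label{eq:sandwich}
\prod_{n=1}^Np_n(t)\;\le\;\Pb(g>t)\;\le\;\sum_{n=1}^Np_n(t).
\end{equation}

\item[(iii)] \textit{Tail parameter.}
In every layer, $t_k^{\beta_k}=c^{-\beta}t^\beta$. Evaluating the tail bounds of each weight at its threshold therefore gives, for large $t$,
\[
\edr^{-t^\beta l_n(t)}\le p_n(t)\le\edr^{-t^\beta m_n(t)},
\]
where $l_n$ and $m_n$ are slowly-varying by Lemma~\ref{lem:sv}(a). The thresholds tend to infinity, so $p(t)=\max_np_n(t)\to0$, and eventually $\sum_np_n(t)\le Np(t)\le\sqrt{p(t)}$. Thus, for large $t$, Equation~\eqref{eq:sandwich} yields
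\[
\exp\Bigl(-t^\beta\sum_nl_n(t)\Bigr)\;\le\;\Pb(g>t)\;\le\;\exp\Bigl(-t^\beta\cdot\tfrac12\min_nm_n(t)\Bigr).
\]
Both factors multiplying $t^\beta$ are slowly-varying by Lemma~\ref{lem:sv}(a,b).\qedhere
\end{enumerate}
\end{proof}

\section{Correlated weights and other activation functions}
\label{app:further}

Steps (i)--(iii) below refer to the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Negating coordinates preserves the class of non-degenerate Gaussian vectors, so step~(i) applies. Each weight is $\GWTR(2)$, and the upper bound in steps (ii)--(iii) does not use independence. For the lower bound, all thresholds equal $s=(t/c)^{1/\ell}$. The joint log-density of the weights is a quadratic polynomial. Hence there is $C>0$ such that, for all $s\ge1$, the density is at least $\edr^{-Cs^2}$ on the cube $(s,s+1]^N$. This cube has volume one, and on it all weights are large. Lemma~\ref{lem:comparison} gives $\Pb(g>t)\ge\exp(-Cc^{-2/\ell}t^{2/\ell})$ for $t\ge c$.
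\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:activation}]
Step~(i) does not depend on $\phi$. Let $a_k$ be as in the proof of Lemma~\ref{lem:comparison}. Once the thresholds are high enough, we have for every $k\le\ell$
\[
u>b^{k-1}a_k\ \Longrightarrow\ \phi(u)>b^ka_k,
\qquad\quad
|u|\le B^{k-1}a_k\ \Longrightarrow\ |\phi(u)|\le B^ka_k.
\]
The same inductions then show that $g_j^{(k)}>b^{k-1}a_k$ if all weights are large, and that $|g_j^{(k)}|\le B^{k-1}a_k$ if no weight exceeds its threshold in absolute value. So, for large $t$, the lower bound in Equation~\eqref{eq:sandwich} holds with the thresholds defined from $b^{\ell-1}c$ in place of $c$. The upper bound holds with the thresholds defined from $B^{\ell-1}c$ and the sum taken over the $2N$ variables $\pm w_{ij}^{(k)}$. Step~(iii) treats the two bounds separately and works for any constant $c>0$ and any finite number of terms, so it completes the proof.
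\end{proof}

\end{document}
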